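# Sharp Error Bounds for Polynomial-Time Instrumental Variables Quantile Regression in Multi-Arm Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed estimating equations (SEE) were proposed partly to make instrumental variables quantile regression computable with many endogenous regressors. We find the limit of any such method in $d$-arm experiments with rank similarity. Suppose compliance is at least $p$ at every outcome rank. A simple polynomial-time estimator then locates every structural $q$-quantile with rank error at most $(1-2p)_+\min\{q,1-q\}+o(1)$, without smoothness or relevance conditions. Unless NP = RP, this constant is optimal. Each smaller error is out of polynomial-time reach on a class of smooth, strongly identified models where the SEE estimator itself is consistent. We also obtain the exact constant when the compliance bound varies with the rank and falls below one half on a single interval. Without a relevance condition, the minimax rate at $p=1/2$ is $n^{-1/4}$ for fixed $d$, and our estimator attains it.

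## 1. Introduction

Instrumental variables quantile regression (IV-QR) is defined by estimating equations that do not come from a convex problem. The grid search of Chernozhukov and Hansen (2006) takes time exponential in the number of endogenous regressors. Kaplan and Sun (2017), hereafter KS, smooth the equations so that Newton-type solvers apply, and they stress this benefit for models with more endogenous regressors. Such solvers need a good starting value. We ask how close to the true parameter any fast procedure can be guaranteed to get.

We study the multi-arm version of the job training experiment analyzed by KS. Each subject is offered one of $d$ treatments at random and may take another. A subject with outcome rank $v$ takes the offered treatment with probability at least $p(v)$, a known continuous function that is positive on $(0,1)$. An estimate of a structural $q$-quantile has *rank error* $|q'-q|$ if it is really the $q'$-quantile. Write $\bar p=\min\{p,1/2\}$, and let $\tau$ solve

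$$
\int_{q-\tau}^{q+\tau}\bar p(v)\,dv=\min\left\{\int_0^{q-\tau}[1-2\bar p(v)]\,dv,\ \int_{q+\tau}^1[1-2\bar p(v)]\,dv\right\}. \tag{1}
$$

For constant $p$, this gives $\tau=(1-2p)_+\min\{q,1-q\}$.

We have three results. First, a "ladder" estimator built from order statistics has rank error at most $\tau+o(1)$. It needs no smoothness, and the Jacobian of the moment conditions may be singular at every quantile.

Second, and most importantly, $\tau$ is the exact limit for polynomial time when $\{v:p(v)<1/2\}$ is an interval, unless NP = RP. For each $e<\tau$ we construct models that satisfy the assumptions of KS, with constants that depend on $e$ but not on $d$. In these models the SEE root is unique with high probability and converges at rate $\sqrt{d\log d/n}$. Yet no polynomial-time estimator guarantees error $e$. The same $\tau$ is the minimax error when computing time is unlimited but identification is not assumed. In the worst case, therefore, strong identification is of no use to a fast estimator.

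Third, for constant $p\in[1/2,3/4]$ and a bounded number of treatments per offer, we find the minimax rate without any relevance condition. It moves from a square root to a fourth root as $p$ falls to $1/2$. This result needs no complexity assumption.

The model is that of Chernozhukov and Hansen (2005); Fusejima (2020) studies its identification with multivalued treatments. Other computational approaches include quasi-Bayesian sampling (Chernozhukov and Hong, 2003) and integer programming (Chen and Lee, 2018). Three papers are closest to ours. Zhu (2018) proves that minimizing the GMM criterion is NP-hard for arbitrary data, even approximately. That result concerns the criterion value and does not bound estimation error in a correctly specified model. Kaido and Wüthrich (2021) introduce the best-response map that we use, and iterate it at a fixed quantile under a contraction condition. We apply it where it need not contract, once at each of a sequence of levels. Masten and Poirier (2018) derive sharp quantile bounds under bounded selection on the rank, and the extremal selection rules in our lower bounds are of their type. The general idea of moving through quantile levels from an endpoint is familiar from censored quantile regression (Portnoy, 2003; Peng and Huang, 2008). Our contribution is the exact value (1), with an estimator and a construction that meet at it.

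Section 2 sets up the model. Sections 3, 4, and 5 treat the ladder estimator, the SEE estimator, and arbitrary polynomial-time estimators. Section 6 evaluates (1) for the compliance pattern simulated by KS, and Section 7 concludes. Proofs are in the appendix.

## 2. Model and Estimating Equations

### 2.1 Setup

We observe $n$ iid copies of $(Y,D,S)$. Here $S\in\{1,\dots,d\}$ is the treatment offered, $D\in\{1,\dots,d\}$ is the treatment taken, and $d\ge2$. The index $q\in(0,1)$ is fixed, and $M\ge1$ is a constant. For vectors and functions $\|\cdot\|$ is the supremum norm, and for matrices it is the induced norm.

**Assumption 1.** $Y=Q_D(V)$, where each $Q_j$ is continuous and strictly increasing, and $V$ is uniform on $(0,1)$ and independent of $S$. Also, $P(S=z)\ge1/(Md)$ for every $z$.

**Assumption 2.** Let $\pi_{zj}(v)=P(D=j\mid S=z,V=v)$. Then $\pi_{zz}(v)\ge p(v)$ for all $z$ and almost all $v$, where $p:[0,1]\to[0,1]$ is known, continuous, and positive on $(0,1)$.

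The representation in Assumption 1 is the one implied by rank similarity. Assumption 2 places no restriction on what noncompliers choose.

The target is $\beta_0=(Q_1(q),\dots,Q_d(q))'$. Let $R_j$ be the CDF of $Q_j(V)$, which is continuous. We call $R_j(\beta_j)$ the *rank* of $\beta_j\in[-\infty,\infty]$, and we set

$$
\ell(\beta)=\max_j|R_j(\beta_j)-q|.
$$

The observable distribution is described by

$$
F_{zj}(y)=P(Y\le y,D=j\mid S=z)=\int_0^{R_j(y)}\pi_{zj}(v)\,dv,\qquad H_z(\beta)=\sum_jF_{zj}(\beta_j). \tag{2}
$$

The moment conditions are $H(\beta_0)=q\mathbf 1$. This is the just-identified linear model of KS, with $X$ and $Z$ the dummy vectors of $D$ and $S$.

Let $\hat F_{zj}$ be the sample analog of $F_{zj}$ among the $n_z$ observations with $S=z$, taken to be zero if $n_z=0$. Sampling error enters our results only through

$$
\Delta=\max_z\sum_j\|\hat F_{zj}-F_{zj}\|.
$$

Let $s\le d$ bound the number of treatments taken with positive probability under any one offer.

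**Lemma 1.** *Under Assumption 1, with probability at least $1-\alpha$,*

$$
\Delta\le6\sqrt{Md\,[s+\log(2d/\alpha)]/n}.
$$

### 2.2 Two existing estimators

*Smoothed estimating equations.* Let $G(v)=\int_{-\infty}^vG'$, where $G'$ is a symmetric Lipschitz kernel of order $r\ge4$ supported on $[-1,1]$. The function used by KS qualifies. Their SEE with bandwidth $h$ are $\hat g(\beta)=0$, where

$$
\hat g_z(\beta)=\frac1{n_z}\sum_{i:S_i=z}G\!\left(\frac{\beta_{D_i}-Y_i}{h}\right)-q=\sum_j\int\hat F_{zj}(\beta_j-hv)G'(v)\,dv-q. \tag{3}
$$

*Best responses.* For a level $t\in[0,1]$, solve equation $z$ for coordinate $z$ while holding the other coordinates fixed:

$$
T_t(\beta)_z=\inf\Big\{y\in\mathbb R:\hat F_{zz}(y)+\sum_{j\ne z}\hat F_{zj}(\beta_j)\ge t\Big\}.
$$

This is either infinite or an order statistic of the compliers in arm $z$. It is the analog for our model of the simultaneous best response of Kaido and Wüthrich (2021).

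**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\Gamma(u)$ be either $\int_0^up$ or $\int_0^u\bar p$. Suppose all ranks of $\beta$ lie in $[a,b]$, where $0\le a\le t\le b\le1$. Then every rank $u$ of $T_t(\beta)$ satisfies*

$$
\Gamma(b)-(b-t)-\Delta\ \le\ \Gamma(u)\ \le\ \Gamma(a)+(t-a)+\Delta.
$$

## 3. Error of the Ladder Estimator

For constant $p$ and $\Delta=0$, Lemma 2 multiplies the width of the rank interval by $\lambda=(1-p)/p$. Iteration at a fixed level therefore gives no guarantee when $p\le1/2$. But the choice $t=b$ also moves the interval, from $[b/\lambda,b]$ to $[b,\lambda b]$. Starting near rank zero, we can climb to $[2pq,\,2(1-p)q]$ when $q\le1/2$. This interval has center $q$ and half-width $(1-2p)q$.

We now treat general $p(\cdot)$ and allow for noise. As $\tau$ runs from $0$ to $\min\{q,1-q\}$, the left side of (1) increases strictly from zero and the right side decreases weakly to zero. So (1) has a unique solution. We may suppose that the first term attains the minimum. Otherwise replace $(Y,V,q,p(v))$ by $(1-Y,1-V,1-q,p(1-v))$.

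Put $\Gamma(u)=\int_0^u\bar p$ and $\Lambda(u)=u-\Gamma(u)$. Then (1) becomes

$$
\Gamma(q+\tau)=\Lambda(q-\tau). \tag{4}
$$

Choose an integer $K\ge1$ and define levels from the top down:

$$
t_K=q+\tau,\qquad t_{k-1}=\Lambda^{-1}\big([\Gamma(t_k)-k/K^2]_+\big),\quad k=K,\dots,1. \tag{5}
$$

The *ladder estimator* is $\tilde\beta=\beta^{(K)}$, where

$$
\beta^{(0)}=(-\infty,\dots,-\infty)',\qquad\beta^{(k+1)}=T_{t_k}(\beta^{(k)}).
$$

It requires one sort and $K$ passes through the data. Define $\omega(\xi)=\min_{0\le u\le1-\xi}[\Gamma(u+\xi)-\Gamma(u)]$, which is positive for $\xi>0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $\Delta\le\omega(K^{-2})$, then $\ell(\tilde\beta)\le\tau+3/K$.*

By Lemma 1, a sample of order $d(s+\log d)$ brings the error within any fixed distance of $\tau$. In particular, Assumptions 1 and 2 with $p\equiv1/2$ identify every structural quantile, even when the moment conditions have a continuum of solutions.

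Without further assumptions, no estimator does better.

**Theorem 4.** *Consider all models satisfying Assumptions 1 and 2, with given $M$ and $s\ge2$.*

*(i) Suppose $\{v:p(v)<1/2\}$ is an interval and $0\le e<\tau$. For every $n$ and every estimator $\check\beta$, some model has $P(\ell(\check\beta)\le e)\le1/2$.*

*(ii) Suppose $p\in[1/2,3/4]$ is constant and $\eta=\sqrt{d\log d/n}\le1$. Let*

$$
\psi=\min\{\eta^{1/2},\ \eta/(2p-1)\}.
$$

*There are $c,C>0$, depending only on $(q,M,s)$, with the following properties. Some estimator has $P(\ell\le C\psi)\ge2/3$ in every model. No estimator has $P(\ell\le c\psi)\ge2/3$ in every model.*

## 4. Error of the SEE Estimator

Part (i) of Theorem 4 rests on a failure of identification, which KS rule out. We impose a quantitative version of their conditions, with parameter space $\mathcal B=[0,1]^d$.

**Assumption 3.**

(i) $|Y|\le M$, $\beta_0\in[1/M,1-1/M]^d$, and $1/M\le R_j'\le M$ on $[0,1]$.

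(ii) The conditional densities of $Y$ given $(S,D)$ are bounded by $M$. On $[0,1]$ they have $r$ continuous derivatives, also bounded by $M$.

(iii) $\|\beta-\beta_0\|\le M\|H(\beta)-q\mathbf 1\|$ for all $\beta\in\mathcal B$.

Let $\mathcal R(M)$ be the class of models, of any dimension $d$, that satisfy Assumptions 1–3.

Part (iii) is strong global identification. It implies that the Jacobian $J$ of $H$ at $\beta_0$ has $\|J^{-1}\|\le M$. The density of $Y-X'\beta_0$ at zero given $S=z$ is a row sum of the nonnegative matrix $J$, so it is at least $1/M$. Hence every model in $\mathcal R(M)$ satisfies all the conditions that KS place on the distribution (their Assumptions 1–3, 6, and 7).

**Proposition 5.** *There are $c,C>0$ and $\varrho\in(0,1/M)$, depending only on $M$ and $G$, such that the following holds in $\mathcal R(M)$ whenever $h\le c$ and $\Delta\le ch$.*

*(i) The SEE have exactly one root $\hat\beta$ in $\mathcal B$, and $\|\hat\beta-\beta_0\|\le C(\Delta+h^r)$. If $Y\in[0,1]$ almost surely, they have no other root in $\mathbb R^d$.*

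*(ii) From any point within $\varrho$ of $\beta_0$, Newton's method with the Jacobian held at its initial value at least halves the distance to $\hat\beta$ at each step.*

Zhu (2018) obtains a basin of fixed radius, as in (ii), for the unsmoothed equations.

The optimal bandwidth in Proposition 2 of KS has order $(d/n)^{1/(2r-1)}$. With this $h$ and bounded $s$, Proposition 5 gives the rate $\sqrt{d\log d/n}$ when, for example, $n\ge d^3$. So the statistical problem in $\mathcal R(M)$ is easy, whatever the compliance bound. What remains is to reach the basin.

## 5. Error of Any Polynomial-Time Estimator

An algorithm may use random bits, draw observations, and read their binary digits, each at unit cost. It may depend on $p$, $q$, $M$, and $e$. We say that error $e$ is *attainable in time $T(d)$* on $\mathcal R(M)$ if some algorithm stops within $T(d)$ steps and returns $\check\beta$ with

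$$
P\big(|R_j(\check\beta_j)-q|\le e\big)\ge2/3\quad\text{for each }j\text{ and each model in }\mathcal R(M).
$$

This asks for accuracy only one coefficient at a time.

We use two standard conjectures. The first, NP ≠ RP, says that satisfiability has no randomized polynomial-time algorithm. The second, the randomized exponential time hypothesis (ETH), says that for some $c>0$ no randomized algorithm decides 3-SAT with $N$ variables in time $O(2^{cN})$.

**Theorem 6.** *Fix $p(\cdot)$ and $q$, and let $\tau$ solve (1).*

*(i) For every $M$, every $e>\tau$ is attainable on $\mathcal R(M)$ in polynomial time.*

*(ii) For every $M$, every $e>0$ is attainable on $\mathcal R(M)$ in time $2^{O(d)}$, using $O(d^2)$ observations.*

*(iii) Suppose $\{v:p(v)<1/2\}$ is an interval and $0\le e<\tau$. Then there is an $M$ such that $e$ is not attainable on $\mathcal R(M)$ in polynomial time unless NP = RP, and not attainable in time $2^{o(d)}$ unless the randomized ETH fails.*

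The models used for (iii) have equal offer probabilities, $s\le8$, and conditional densities that are polynomials on $[0,1]$. If $p<1/2$ on all of $[0,1]$, they also have $Y\in[0,1]$. The moment conditions then have no second solution anywhere in $\mathbb R^d$.

The construction starts from the two observationally equivalent structures behind Theorem 4(i). We use many copies, and the choice of structure in each copy encodes a Boolean variable. A small differential effect of the offers then imposes the clauses of a formula. If the formula has one solution, this effect identifies the model strongly. But using that identifying information requires solving the formula.

The order of quantifiers matters, because $M$ in (iii) depends on $e$. For fixed $M$, a sufficiently small $\tau$ already puts the ladder inside the basin of Proposition 5. So $\tau$ is the best guarantee that holds for every value of the regularity constant.

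**Corollary 7.** *Suppose $\{v:p(v)<1/2\}$ is an interval, possibly empty. Let $h=(d/n)^{1/(2r-1)}$ and $n\ge d^3$.*

*(i) If $p(q)\ge1/2$, then for each $M$ there is a $K$ such that the iteration in Proposition 5, started at the ladder estimator, converges geometrically to $\hat\beta$. This holds with probability tending to one as $n\to\infty$, uniformly over $\mathcal R(M)$.*

*(ii) If $p(q)<1/2$ and NP ≠ RP, there are $M$ and $\epsilon>0$ such that no algorithm with running time polynomial in $n$ gets within $\epsilon$ of $\hat\beta$ with probability at least $3/4$, throughout $\mathcal R(M)$, for all large $n\ge d^3$.*

## 6. Example: JTPA

In their simulation based on the Job Training Partnership Act (JTPA) data, KS let a subject of rank $v$ accept training with probability $\min\{1,v/0.75\}$. Take this function as $p(v)$ in an experiment with many arms. It is below $1/2$ on $[0,3/8)$.

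At their two lowest quantiles the second term in (1) is the smaller one, and (1) reduces to $2q\tau=(3/8-q-\tau)^2$. At their other three quantiles $\tau=0$.

| $q$ | 0.15 | 0.25 | 0.50 | 0.75 | 0.85 |
|---|---|---|---|---|---|
| $\tau$ | 0.075 | 0.021 | 0 | 0 | 0 |

At the top three quantiles, the ladder followed by Newton steps computes the SEE estimator on $\mathcal R(M)$. At $q=0.15$, the best polynomial-time guarantee is an estimate lying between the structural $0.075$- and $0.225$-quantiles, unless NP = RP.

Overall compliance here is at least $5/8$ in every arm. The first-stage matrix of two-stage least squares is therefore strictly diagonally dominant, so a strong linear first stage does not remove the obstacle. These are worst-case statements for growing $d$; the actual JTPA experiment has only two arms.

## 7. Conclusion

Smoothing settles the local part of computing IV-QR. In multi-arm experiments where the compliance bound is below one half on a single interval of ranks, equation (1) measures what is left of the global part. The ladder estimator attains that error, and under NP ≠ RP no bandwidth, kernel, or other polynomial-time method guarantees less for all values of the regularity constant.

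For other compliance bounds, Theorem 3 still holds, but we have not determined the exact limit. Models with continuous treatments or covariates inherit the lower bound when they contain our model as a special case. Matching upper bounds for them remain open.

## Appendix of Proofs

Write $\Pi_{zj}=P(D=j\mid S=z)$.

### Proof of Lemma 1

Let $L=\log(2d/\alpha)$. Since $\Delta\le2$, the claim is trivial if $n<8MdL$. Otherwise the Chernoff bound gives $P(n_z<n/(2Md))\le e^{-n/(8Md)}\le e^{-L}$.

Condition on the offers, and let $n_{zj}$ count the observations with $(S,D)=(z,j)$. Then $\|\hat F_{zj}-F_{zj}\|$ is at most $|n_{zj}/n_z-\Pi_{zj}|$ plus $n_{zj}/n_z$ times the Kolmogorov distance for those observations.

For $m$ observations, the Kolmogorov distance exceeds $x$ with probability at most $2e^{-2mx^2}$ (Massart, 1990), so its mean is at most $2/\sqrt m$. Therefore $E\|\hat F_{zj}-F_{zj}\|\le3\sqrt{\Pi_{zj}/n_z}$. By Cauchy–Schwarz, the sum over $j$ has mean at most $3\sqrt{s/n_z}$.

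Changing one observation changes this sum by at most $2/n_z$. By the bounded differences inequality (McDiarmid, 1989), the sum exceeds its mean by more than $\sqrt{2L/n_z}$ with probability at most $e^{-L}$. Outside an event of probability $2de^{-L}=\alpha$, we thus have

$$
\Delta\le\sqrt{2Md/n}\,\big(3\sqrt s+\sqrt{2L}\big)\le6\sqrt{Md(s+L)/n}.\qquad\square
$$

### Proof of Lemma 2

Fix $z$ and let $C_z(u)=\int_0^u\pi_{zz}$. By (2),

$$
a-C_z(a)\le\sum_{j\ne z}F_{zj}(\beta_j)\le b-C_z(b).
$$

Let $W(y)=\hat F_{zz}(y)+\sum_{j\ne z}\hat F_{zj}(\beta_j)$, a nondecreasing function. With $u=R_z(y)$,

$$
a+C_z(u)-C_z(a)-\Delta\le W(y)\le b-[C_z(b)-C_z(u)]+\Delta.
$$

Increments of $C_z$ are at least those of $\Gamma$. So if $\Gamma(u)>\Gamma(a)+(t-a)+\Delta$, then $u>a$ and $W(y)>t$. If $\Gamma(u)<\Gamma(b)-(b-t)-\Delta$, then $u<b$ and $W(y)<t$.

Let $y^*=T_t(\beta)_z$. If its rank violated the upper bound, that rank would be positive, and by continuity some real $y<y^*$ would violate the bound too. Then $W(y)>t$, contradicting the definition of $y^*$. Likewise, a violation of the lower bound gives a real $y>y^*$ with $W(y)<t$, which is impossible. $\square$

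### Proof of Theorem 3

Put $\xi=K^{-2}$ and $\omega=\omega(\xi)$. We have $\Gamma\le\Lambda$, $\Gamma\le1/2$, and $\Lambda'\ge1/2$. So (5) is well defined and $t_{k-1}\le t_k$.

We first check that $t_0=0$. If $t_0>0$, then $\Gamma(t_{k-1})\le\Lambda(t_{k-1})=\Gamma(t_k)-k\xi$ for every $k$. Summing gives $\Gamma(t_0)\le1/2-(K+1)/(2K)<0$, which is impossible.

We claim that for $1\le k\le K$ all ranks of $\beta^{(k)}$ lie in $[a_k,t_k]$, where $a_k=(t_{k-1}-\xi)_+$. If $t_{k-1}=0$, every coordinate of $\beta^{(k)}$ is $-\infty$ and the claim holds. This covers $k=1$.

Now suppose that the claim holds at some $k<K$ with $t_k>0$. Apply Lemma 2 with $a=a_k$ and $b=t=t_k$. Each rank $u$ of $\beta^{(k+1)}$ satisfies

$$
\Gamma(t_k)-\omega\le\Gamma(u)\le t_k-\Lambda(a_k)+\omega.
$$

The left inequality and the definition of $\omega$ give $u\ge a_{k+1}$.

For the right inequality, $[a_k,t_{k-1}]$ lies in a subinterval of $[0,1]$ of length $\xi$. Hence $\Lambda(t_{k-1})-\Lambda(a_k)\le\xi-\omega$. Using (5) twice,

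$$
\Gamma(u)\le t_k-\Lambda(t_{k-1})+\xi\le t_k-\Gamma(t_k)+(k+1)\xi=\Lambda(t_k)+(k+1)\xi=\Gamma(t_{k+1}).
$$

The last equality uses $t_k>0$. Thus $u\le t_{k+1}$, and the claim follows by induction.

Finally, (4) and (5) give $\Lambda(t_{K-1})\ge\Lambda(q-\tau)-1/K$. So $a_K\ge q-\tau-2/K-\xi\ge q-\tau-3/K$, while $t_K=q+\tau$. $\square$

### Two quantile functions

This subsection prepares Theorems 4(i) and 6(iii). Suppose $I=\{v:p(v)<1/2\}$ is an interval and $0\le e<\tau$.

*Reduction to a window.* With $e$ in place of $\tau$, the left side of (1) is strictly smaller than both integrals on the right. Also, $1-2\bar p$ vanishes outside $I$. So there are rational $v_-<q-e$ and $v_+>q+e$ in $I$ such that

$$
\int_{q-e}^{q+e}p<\min\left\{\int_{v_-}^{q-e}(1-2p),\ \int_{q+e}^{v_+}(1-2p)\right\}. \tag{A.1}
$$

If $I=[0,1]$, take $v_-=0$ and $v_+=1$.

Let $w=v_+-v_-$. Suppose we have a model $(\tilde Q,\tilde\pi)$ for the compliance bound $p(v_-+w\,\cdot)$, the index $(q-v_-)/w$, and the error $e/w$, with each $\tilde Q_j$ mapping $[0,1]$ onto itself. Put $\tilde v=(v-v_-)/w$ and define a new model as follows:

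- For $v\in[v_-,v_+]$, set $Q_j(v)=\tilde Q_j(\tilde v)$ and $\pi_{zj}(v)=\tilde\pi_{zj}(\tilde v)$.
- For other $v$, set $Q_j(v)=\tilde v$ and $\pi_{zz}(v)=1$.

The new model satisfies Assumptions 1 and 2. Its observable law mixes the old law with a fixed piecewise uniform law. We have $R_j=v_-+w\tilde R_j$ on $[0,1]$ and $H=v_-\mathbf 1+w\tilde H$ on $\mathcal B$. Thus rank errors inside the window are multiplied by $w$, and Assumption 3 is preserved with a new constant.

It is therefore enough to treat the case $[v_-,v_+]=[0,1]$, with $\max p<1/2$.

**Lemma 8.** *In this case there are a rational $\mu\in(0,1)$ and increasing polynomial bijections $A,B$ of $[0,1]$, with rational coefficients, such that*

$$
p<\mu A'<1-p,\qquad p<\mu B'<1-p,\qquad B(q+e)<A(q-e).
$$

*Proof.* Let $a=q-e$ and $b=q+e$. Let $\theta_1$ equal $1-p$ on $[0,a]$ and $p$ afterward. Let $\theta_0$ equal $p$ on $[0,b]$ and $1-p$ afterward. By (A.1), both

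$$
L_-=\int_0^a\theta_1-\int_0^b\theta_0\qquad\text{and}\qquad L_+=\int_b^1\theta_0-\int_a^1\theta_1
$$

are positive.

Moving the two pieces that appear in $L_-$ linearly toward $1/2$ takes $L_-$ continuously to $-e$ and leaves $L_+$ unchanged. The same holds with the roles reversed. So we can reduce the larger of the two until $L_-=L_+>0$. Then $\int_0^1\theta_1=\int_0^1\theta_0$.

Write $\theta_i=1/2+(1/2-p)\phi_i$, where $|\phi_i|\le1$. Approximate $\phi_i$ in $L^1$ by a continuous function with $\|\phi_i\|<1$. Approximate the resulting $\theta_i$ uniformly by a rational polynomial. Then add a rational constant to one polynomial to restore equality of the integrals. By first fixing the bound on $\|\phi_i\|$ through a common shrinkage of $\phi_0$ and $\phi_1$, which preserves that equality, the added constant can be made arbitrarily small. Hence $p<\theta_i<1-p$ and $L_->0$ still hold.

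Take $\mu=\int_0^1\theta_1$, $A(v)=\mu^{-1}\int_0^v\theta_1$, and $B(v)=\mu^{-1}\int_0^v\theta_0$. $\square$

Fix a rational $y_0$ with $B(q+e)<y_0<A(q-e)$. If $|R_j(\check\beta_j)-q|\le e$, then

$$
Q_j=A\ \Rightarrow\ \check\beta_j>y_0,\qquad Q_j=B\ \Rightarrow\ \check\beta_j<y_0. \tag{A.2}
$$

### Proof of Theorem 4

Offers are equally likely in all the lower-bound models. Arms not mentioned have full compliance and uniform outcomes.

*Part (i).* Let $Q_1$ be $A$ or $B$, and let $Q_2(v)=[v-\mu Q_1(v)]/(1-\mu)$. For $z=1,2$, set $\pi_{z1}=\mu Q_1'$ and $\pi_{z2}=1-\mu Q_1'$. Assumption 2 holds by Lemma 8.

Under either choice, $F_{z1}(y)=\mu y$ and $F_{z2}(y)=(1-\mu)y$ on $[0,1]$. The two models thus have the same observable law, while their success events are disjoint by (A.2).

*Part (ii), upper bound.* By Lemma 1, $\Delta\le C_0\eta$ with probability at least $2/3$. Here $\tau=0$ and $\omega(\xi)=\xi/2$. Theorem 3 with $K=\lfloor(2C_0\eta)^{-1/2}\rfloor$ gives error at most $C\eta^{1/2}$. If this $K$ is zero, the bound follows from $\ell\le1$.

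For $p>1/2$, apply Lemma 2 with $\Gamma(u)=pu$, $t=q$, and $[a,b]=[q-\ell(\beta),q+\ell(\beta)]\cap[0,1]$. This gives

$$
\ell(T_q(\beta))\le\lambda\,\ell(\beta)+\Delta/p,\qquad\lambda=(1-p)/p<1.
$$

After $k$ iterations the error is at most $\lambda^k+\Delta/(2p-1)$. Take $k$ large, and use whichever estimator has the smaller bound.

*Part (ii), lower bound.* Let $\epsilon=c_1\psi$ with $c_1\le1/16$, and let $\rho=p-1/2+\epsilon\le5/16$. Form $m=\lfloor d/2\rfloor$ pairs of arms, with choices confined to the pair. Below, the plus sign applies when $z=j$.

Under model $P_0$, every pair has $Q_j(v)=v$ and $\pi_{zj}=1/2\pm\rho$. Under model $P_k$, only pair $k$ is changed. Labeling its arms 1 and 2,

$$
Q_1(v)=v+2\epsilon v(1-v),\qquad Q_2(v)=v-2\epsilon v(1-v),\qquad\pi_{zj}=Q_j'/2\pm\rho.
$$

These probabilities are positive and sum to one, and $\pi_{zz}\ge p$.

In the changed pair, $F_{zj}'(Q_j(v))=1/2\pm\rho/Q_j'(v)$. This differs by at most $3\rho\epsilon$ from the value under $P_0$, which is at least $3/16$. So the one-observation divergence satisfies $\chi^2(P_k,P_0)\le192\rho^2\epsilon^2/d$.

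Different pairs affect disjoint values of $S$. Hence the mixture $\bar P=m^{-1}\sum_kP_k^n$ satisfies

$$
\chi^2(\bar P,P_0^n)\le m^{-1}\big[\exp(192n\rho^2\epsilon^2/d)-1\big].
$$

Since $\rho\epsilon\le c_1\eta$, the exponent is at most $192c_1^2\log d$. For a small absolute constant $c_1$, the right side is at most $1/16$ for all $d\ge2$. The total variation distance is then at most $1/8$.

Let $e=\epsilon q(1-q)/2$. Error at most $e$ under $P_0$ forces every coordinate to be at most $q+e$. Under $P_k$ it forces one coordinate to be at least $Q_1(q)-2e=q+2e$. Success with probability $2/3$ in all these models would make the total variation distance at least $1/3$, a contradiction. $\square$

### Proof of Proposition 5

Let $g=H-q\mathbf 1$, $\kappa_1=\int|G'|$, $\kappa_2=\int|G''|$, and $\varrho=1/(16\kappa_1M^2)$. Let $\mathcal N\subset\mathcal B$ be the closed ball of radius $\varrho$ around $\beta_0$.

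Each $F_{zj}$ is Lipschitz with constant $M\Pi_{zj}$. By (3), for all $\beta$,

$$
\|\hat g(\beta)-g(\beta)\|\le\kappa_1(\Delta+Mh). \tag{A.3}
$$

A Taylor expansion of order $r$ and the vanishing moments of $G'$ give $\|\hat g(\beta_0)\|\le C(\Delta+h^r)$.

Let $\hat J$ be the Jacobian of $\hat g$. In (3), split $\hat F_{zj}$ into $F_{zj}$ and $\hat F_{zj}-F_{zj}$. Differentiate $F_{zj}$ in the first part and the kernel in the second. For $\beta\in\mathcal N$ and small $c$,

$$
\|\hat J(\beta)-J\|\le\kappa_1M(\varrho+h)+\kappa_2\Delta/h\le1/(8M).
$$

Thus $\|\hat J(b)^{-1}\|\le2M$ for every $b\in\mathcal N$. The map $\beta\mapsto\beta-\hat J(b)^{-1}\hat g(\beta)$ therefore has Lipschitz constant at most $1/2$ on $\mathcal N$.

For small $c$ this map moves $\beta_0$ by at most $\varrho/2$, so it sends $\mathcal N$ into itself. Its fixed point $\hat\beta$ is the only root in $\mathcal N$, and $\|\hat\beta-\beta_0\|\le4M\|\hat g(\beta_0)\|$. This proves (ii) and the error bound.

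On $\mathcal B\setminus\mathcal N$ we have $\|g\|\ge\varrho/M$, so (A.3) excludes roots there for small $c$. If $Y\in[0,1]$, then $g$ is unchanged by coordinatewise projection onto $\mathcal B$. Points outside $\mathcal B$ project outside $\mathcal N$, so the same bound applies to them. $\square$

### Proof of Theorem 6

*Part (i).* Fix $K\ge3/(e-\tau)$. By Lemma 1, $O(d^2)$ observations give $\Delta\le\omega(K^{-2})/3$ with probability at least $2/3$.

Rounding outcomes to $k$ binary places raises $\Delta$ by at most $M2^{-k}$. Replacing a positive level $t$ by a nearby rational $t'$ adds $|t-t'|$ to $\Delta$ in the proof of Lemma 2. A fixed precision therefore suffices, and the proof of Theorem 3 applies.

*Part (ii).* Minimize $\max_z|\sum_j\hat F_{zj}(\beta_j)-q|$ over a grid of mesh $\delta$ in $\mathcal B$. The minimizer has $\|H-q\mathbf 1\|\le M\delta+2\Delta$. By Assumption 3, its rank error is at most $M^2(M\delta+2\Delta)$. A fixed $\delta$, a fixed precision, and $O(d^2)$ observations suffice.

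*Part (iii).* We work in the reduced case, with $A$, $B$, and $\mu$ from Lemma 8.

**Step 1: Boolean constraints.** Take a 3-CNF formula with $N$ variables and $m$ clauses. Pad short clauses by repeating a literal. Replace each clause $l_1\vee l_2\vee l_3$ by the constraint

$$
l_1+l_2+l_3+x'+x''+x''=4,
$$

where $x'$ and $x''$ are new Boolean variables. The constraint has exactly one solution $(x',x'')$ when the clause is true and none otherwise. So the number of satisfying assignments is unchanged. Each constraint $c$ is now a list of six literals, of which exactly four must be true.

**Step 2: The observable distribution.** The arms are:

- a control arm $o$;
- a *core* arm for each literal $i$ or $\bar i$, and one for each constraint $c$;
- a *twin* $j^*$ for each core arm $j$.

Thus $d=1+4N+10m$. Offers are equally likely.

Let $\sigma=A(q)-B(q)\in(0,1)$. Fix rationals $\nu,\zeta,\gamma\in(0,1)$ such that

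$$
\nu\le\sigma/2,\qquad(1-\zeta)\min\{\mu A',\mu B',1-\mu A',1-\mu B'\}\ge p,\qquad7\gamma\max\{\|A'\|,\|B'\|\}\le\zeta,
$$

with all functions taken on $[0,1]$. These constants do not depend on the formula.

For $\beta\in\mathcal B$, define one function for each core arm:

$$
\begin{aligned}
E_i(\beta)&=\beta_i+\beta_{\bar i}-A(\beta_o)-B(\beta_o),\\
E_{\bar i}(\beta)&=\beta_i^2+\beta_{\bar i}^2-A(\beta_o)^2-B(\beta_o)^2,\\
E_c(\beta)&=\sum_{l\in c}\beta_l-4A(\beta_o)-2B(\beta_o)+\nu[\beta_c-A(\beta_o)].
\end{aligned}
$$

Then set

$$
H_o=\beta_o,\qquad H_{j^*}=(1-\zeta)[\mu\beta_j+(1-\mu)\beta_{j^*}]+\zeta\beta_o,\qquad H_j=H_{j^*}+\gamma E_j. \tag{A.4}
$$

Each $H_z$ has the form $\sum_kF_{zk}(\beta_k)$, with at most eight nonzero terms. Each term is a polynomial that vanishes at zero and is nondecreasing on $[0,1]$. For the term in $\beta_o$, this follows from the choice of $\gamma$. Also $H_z(\mathbf 1)=1$, because $E_j(\mathbf 1)=0$.

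So (A.4) defines a law of $(Y,D,S)$ for every formula, satisfiable or not. The polynomials $F_{zk}$ come from a finite list that does not depend on the formula.

**Step 3: The structural model.** Suppose the constraints have exactly one solution $x^*$. Define

- $Q_o(v)=v$;
- $Q_l=A$ if the literal $l$ is true under $x^*$, and $Q_l=B$ if it is false;
- $Q_c=A$ for each constraint $c$;
- $Q_{j^*}(v)=[v-\mu Q_j(v)]/(1-\mu)$.

Each is a bijection of $[0,1]$ with a positive derivative. At $Q(v)=(Q_k(v))_k$, every $E_j$ vanishes. Hence $H_z(Q(v))=v$ for all $z$ and all $v\in[0,1]$.

It follows that the functions $\pi_{zk}(v)=\frac{d}{dv}F_{zk}(Q_k(v))$ are nonnegative and sum to one over $k$. Draw $V$ uniformly and independently of $S$, draw $D$ from $\pi_{S\cdot}(V)$, and put $Y=Q_D(V)$. By (2), this model generates the law (A.4).

Assumption 2 holds because $\pi_{oo}=1$ and

$$
\pi_{jj}\ge(1-\zeta)\mu Q_j'\ge p,\qquad\pi_{j^*j^*}=(1-\zeta)(1-\mu Q_j')\ge p.
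$$

Parts (i) and (ii) of Assumption 3 hold with a fixed constant, since only finitely many polynomials occur.

**Step 4: Global identification.** Let $\beta\in\mathcal B$ and $\epsilon=\|H(\beta)-q\mathbf 1\|$. In this step $C$ denotes constants that do not depend on the formula.

By (A.4), $|\beta_o-q|\le\epsilon$ and $|E_j(\beta)|\le2\epsilon/\gamma$. Therefore

$$
|\beta_i+\beta_{\bar i}-A(q)-B(q)|\le C\epsilon,\qquad|\beta_i^2+\beta_{\bar i}^2-A(q)^2-B(q)^2|\le C\epsilon.
$$

The identity $(x-y)^2=2(x^2+y^2)-(x+y)^2$ gives $|(\beta_i-\beta_{\bar i})^2-\sigma^2|\le C\epsilon$. Since $\sigma>0$, this implies $\big||\beta_i-\beta_{\bar i}|-\sigma\big|\le C\epsilon$.

So $(\beta_i,\beta_{\bar i})$ is within $C\epsilon$ of $(A(q),B(q))$ when $\beta_i\ge\beta_{\bar i}$, and within $C\epsilon$ of $(B(q),A(q))$ otherwise. Let $x$ be the assignment that makes variable $i$ true in the first case and false in the second.

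If $x$ makes $k_c$ entries of constraint $c$ true, the bound on $E_c$ yields

$$
\big|\sigma(k_c-4)+\nu[\beta_c-A(q)]\big|\le C\epsilon. \tag{A.5}
$$

There are two cases.

- Some $k_c\ne4$. Then the left side of (A.5) is at least $\sigma/2$. So $\|\beta-\beta_0\|\le1\le C\epsilon$.
- Every $k_c=4$. Then $x=x^*$, so the literal coordinates are within $C\epsilon$ of their true values. The same holds for $\beta_c$ by (A.5), and then for each $\beta_{j^*}$ by the linear equation for $H_{j^*}$.

This proves Assumption 3(iii). There is thus one $M$ such that every uniquely satisfiable formula gives a model in $\mathcal R(M)$.

**Step 5: From estimation to satisfiability.** Suppose $e$ is attainable on this $\mathcal R(M)$ in time $T=T(d)$. The algorithm reads at most $T$ digits of at most $T$ observations.

The law (A.4) is given by rational polynomials that can be written down from the formula, without knowing $x^*$. We can therefore simulate those digits by bisection, in time polynomial in $T$ and $d$, with total variation error below $1/15$. The same is true after the mixing in the reduction to a window.

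If the formula is uniquely satisfiable, (A.2) shows that $1\{\check\beta_i>y_0\}=x_i^*$ with probability at least $3/5$, for each $i$. Coordinatewise majority over $O(\log d)$ independent runs then recovers $x^*$ with probability at least $2/3$. We stop each run after $T$ steps, and we accept only if the resulting assignment satisfies the formula. This procedure accepts uniquely satisfiable formulas with probability at least $2/3$ and never accepts unsatisfiable ones.

Valiant and Vazirani (1986) prove that a randomized polynomial-time procedure with these two properties implies NP = RP. Restricting to 3-CNF loses nothing, because the standard conversion that assigns a variable to each gate preserves the number of solutions. This proves the first claim of (iii).

For the second claim, suppose $T(d)=2^{o(d)}$. We use two further results.

- For each $\delta>0$, a 3-CNF formula in $N$ variables can be written as a disjunction of at most $2^{\delta N}$ such formulas in the same variables, each with at most $C_\delta N$ clauses. This takes time $2^{\delta N}\mathrm{poly}(N)$ (Impagliazzo, Paturi, and Zane, 2001).
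- If 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{\delta N})$ for every $\delta>0$, then so can all 3-CNF formulas (Calabro et al., 2008).

Apply the first result to a formula with at most one solution. Each term of the disjunction also has at most one solution, and it gives $d=O(N)$. Running our procedure on every term takes time $2^{\delta N+o(N)}$. Since $\delta$ is arbitrary, the second result contradicts the randomized ETH. $\square$

### Proof of Corollary 7

Under the interval condition, $\tau>0$ exactly when $p(q)<1/2$.

For $n\ge d^3$, Lemma 1 gives $\Delta=O_p(d/\sqrt n)=O_p((d/n)^{1/4})$, uniformly over $\mathcal R(M)$. Also $h\to0$ and $h\ge(d/n)^{1/7}$. So Proposition 5 applies with probability tending to one, and $\|\hat\beta-\beta_0\|\to0$ in probability, uniformly.

For (i), $\tau=0$. Choose $K>3M/\varrho$. By Theorem 3 and Assumption 3(i), the ladder estimator is within $\varrho$ of $\beta_0$ with probability tending to one.

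For (ii), take $M$ from Theorem 6(iii) with $e=\tau/2$, and let $\epsilon=\tau/(4M)$. With $n=C_1d^3$ and $C_1$ large, $\|\hat\beta-\beta_0\|\le\epsilon$ with probability at least $11/12$. An algorithm as described would be within $2\epsilon$ of $\beta_0$ with probability at least $2/3$. Its rank error would then be at most $2M\epsilon=e$, contradicting Theorem 6(iii). $\square$
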